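# A Short Proof of the Regret Bounds for Two-Sided Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Low-Rank Bandit algorithm of Bayati, Cao, and Chen estimates a reward matrix from uniformly sampled arms, discards the arms that look poor, and runs UCB on the rest. Its gap-dependent and gap-independent regret bounds rest on a deep element-wise theorem for matrix completion. We give a short proof of both bounds that needs no such theorem. The key is an estimator that multiplies two independent unbiased estimates of the matrix around a truncated pseudo-inverse of a third estimate. Its bias lies in the row and column spaces of the true matrix, so incoherence converts a spectral-norm bound directly into an element-wise one. A variance computation controls its fluctuation. Both regret bounds then follow from one inequality on the sum of squared gaps. That step also recovers the original statements, with their constants, for every estimator they allow. With the new estimator, the bounds hold for rectangular matrices and do not depend on the condition number.

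## 1. Introduction

An online experiment with many arms spends its first rounds collecting data, and when the horizon is short these rounds account for most of its cost. Bayati, Cao, and Chen (2022), henceforth BCC, observed that this cost can be cut when each arm is a pair of choices and the matrix of mean rewards has low rank.

**Example 1.** A publisher must pair one of $d$ titles with one of $d$ covers. Trying every pair takes $d^2$ rounds. If a few latent traits explain the response to a pair, then on the order of $d/h^2$ random trials, up to logarithms, estimate every pair to accuracy $h$. Only the pairs within about $h$ of the best need further testing.

BCC turned this observation into the Low-Rank Bandit (LRB) algorithm, and their main result is a pair of regret bounds for it (their Theorems 1 and 2). The hard part is to estimate *every* pair, since a small average error does not prevent the best arm from being discarded. BCC obtain this guarantee from the theorem of Chen et al. (2020) on nuclear-norm regularization. That theorem is proved by coupling the convex program to a nonconvex gradient method and analyzing the iterates with leave-one-out sequences.

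Our goal is a proof that can be checked in full in a few pages, matrix estimation included. It rests on one observation. If $B$ is incoherent, then for *any* matrix $W$ the difference $BWB-B$ lies in the row and column spaces of $B$. Its entries are therefore much smaller than its spectral norm. So a crude approximate inverse $W$ suffices, and the two outer copies of $B$ can be replaced by independent unbiased estimates.

### 1.1. Our Contributions

**Estimation.** We prove the element-wise guarantee that LRB needs (Proposition 1) from the inequalities of Weyl, Chebyshev and Hoeffding and one use of the matrix Bernstein inequality. The proof involves no optimization problem, no leave-one-out construction and no perturbation theory for singular vectors.

**Regret.** We prove both bounds for any estimator with that guarantee (Theorems 1 and 2). The argument dispenses with three steps of the original: the Chernoff bounds on the number of forced samples, the triple sum in the UCB analysis, and the separate thresholding of gaps.

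**Scope.** BCC allow any estimator that satisfies a certain tail bound, and give nuclear-norm regularization as their example. Corollary 1(a) is their theorem in that generality, with their constants. Corollary 1(b) discharges the hypothesis on the estimator by using ours. We do not reprove the tail bound for the nuclear-norm estimator itself. Numbering and constants from BCC refer to the arXiv version.

### 1.2. Related Literature

The algorithm, the regret bounds and the filtering argument in Appendix B.1 are due to BCC. Their forced-sampling schedule follows Hamidi et al. (2019). The optimism argument is that of Auer et al. (2002), in the streamlined form of Bubeck and Cesa-Bianchi (2012). Summing squared gaps is familiar from linear bandits (Dani et al. 2008). We claim no new technique in this half of the proof.

Later work on low-rank bandits also relies on fine-grained matrix estimation (Stojanovic et al. 2023, Jedra et al. 2024). For randomly sampled entries, element-wise bounds have mainly been reached in three ways.

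- Abbe et al. (2020), Chen et al. (2020) and Stojanovic et al. (2023) use leave-one-out arguments.
- Tran and Vu (2025) use contour integration, and already remove the condition number.
- Chen and Li (2022) and Tang et al. (2026) start from a Frobenius-norm theorem for a pilot estimator and then analyze row-wise regressions built on the pilot.

The third route is the closest to ours in spirit. We need neither a pilot theorem nor an estimate of the singular subspaces.

The shape of our estimator comes from pseudoskeleton and generalized Nyström approximation, where truncated pseudo-inverses are standard (Goreinov et al. 1997, Nakatsukasa 2020). Shah et al. (2020) and Stojanovic et al. (2024) use skeleton approximations to get element-wise bounds. They sample entire anchor rows and columns, which LRB does not do. We also borrow four standard devices:

- correcting a pilot with reweighted residuals (Xia and Yuan 2021);
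- shrinking an error geometrically with fresh batches (Gross 2011);
- clipping responses (Minsker 2018, Fan et al. 2021);
- taking element-wise medians (Hardt and Wootters 2014, Jain and Pal 2022).

Our contribution is to combine these so that Lemma 1 can replace the analysis of singular vectors.

### 1.3. Organization of the Paper

Section 2 sets up the model. Section 3 describes the algorithm and the estimator and states the results, and Section 4 concludes. Appendix A proves the element-wise guarantee, and Appendix B proves the regret bounds.

## 2. Model and Problem

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The trace inner product is $\langle\cdot,\cdot\rangle$, and $e_i$ is a standard basis vector.

### 2.1. The Low-Rank Reward Matrix

The mean rewards form a $d_r\times d_c$ matrix $B$ of rank $r\ge1$ with compact singular value decomposition $UDV^\top$. Put $N=d_rd_c$ and $d=\max\{d_r,d_c\}$.

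**Assumption 1 (Boundedness and incoherence).** We have $\|B\|_\infty\le b^*\le1$, and for all $i,j$,
$$\|U^\top e_i\|^2\le \mu r/d_r,\qquad \|V^\top e_j\|^2\le \mu r/d_c .$$

Necessarily $\mu\ge1$. The smallest nonzero singular value $\sigma_{\min}$ and the condition number $\kappa$ appear only when we compare with BCC.

### 2.2. The Bandit Problem

An arm is a pair $a=(i,j)$. In round $t=1,\dots,T$, where $T\ge2$, the learner plays an arm $\pi_t$ and observes $y_t=B_{\pi_t}+\epsilon_t$. The noises are independent and satisfy $\mathbb E e^{\lambda\epsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In particular they have mean zero and variance at most $\sigma^2$.

Fix a best arm $a^*$. Let $\Delta_a=B_{a^*}-B_a$, and let $\Delta$ be the smallest positive gap (if there is none, the regret is zero). The regret, the near-optimal set and its size are
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{\pi_t},\qquad \mathcal S=\{a:\Delta_a\le h\},\qquad g(h)=|\mathcal S|.$$

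## 3. Low-Rank Bandit Algorithm

### 3.1. Description of the Algorithm

LRB takes a filtering resolution $h>0$, a forced-sampling parameter $\rho\ge3$, and a matrix estimator. Let $t_0=2\rho\log\rho$ and $s=\max\{1,2\sigma\}$.

**Algorithm 1 (LRB, due to BCC).** In round $t$:

1. Independently of everything else, declare the round *forced* with probability $1$ if $t\le t_0$, and with probability $\rho/(t-\rho\log\rho+1)$ otherwise. In a forced round, play a uniformly random arm.
2. In any other round, compute $\widehat B$ from the forced samples so far, and form the targeted set
$$\mathcal C_t=\{a:\widehat B_a\ge\max_{a'}\widehat B_{a'}-h/2\}.$$
Play the arm of $\mathcal C_t$ with the largest index $\bar x_a+s\sqrt{2\log t/n_a}$. Here $n_a$ is the number of earlier plays of $a$ and $\bar x_a$ is their mean reward. An unplayed arm has infinite index.

BCC take $s=1$ and use the Hoeffding tail $t^{-4}$ for this confidence width, which is the normalization $\sigma\le1/2$. The factor $s$ extends their case to every noise level.

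The analysis uses only the following property of the estimator.

**Definition 1 (Accurate estimator).** An estimator is *accurate* if, for every $n\ge\rho$, its output on $n$ independent uniformly sampled arms satisfies
$$\mathbb P\big(\|\widehat B-B\|_\infty>h/4\big)\le 1/T .$$

### 3.2. An Elementary Forced-Sample Estimator

For a matrix with singular value decomposition $Y=\sum_l\lambda_lu_lv_l^\top$ and a level $\tau>0$, write $Y^+_\tau=\sum_{\lambda_l>\tau}\lambda_l^{-1}v_lu_l^\top$. The next lemma is deterministic and carries the main idea.

**Lemma 1 (A crude inverse suffices).** If $\|Y-B\|\le\tau$, then $W=Y^+_\tau$ satisfies
$$\|BW\|\le2,\qquad \|WB\|\le2,\qquad \|W\|_F^2\le \frac r{\tau^2},\qquad \|BWB-B\|_\infty\le\frac{4\mu r\tau}{\sqrt N}.$$

We use it to halve the element-wise error of a pilot estimate $M$. For a sample $(a_t,y_t)$, let $\xi_t=y_t-M_{a_t}$ be its residual, and let $X_t$ be the matrix with a one at $a_t$ and zeros elsewhere. A batch $I$ of uniform samples gives the unbiased estimate of $B$
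$$Y(I)=M+\frac N{|I|}\sum_{t\in I}\xi_tX_t. \tag{3.1}$$

**Algorithm 2 (Halving step).** The inputs are a pilot $M$, an error level $\varepsilon>0$ and an odd integer $k$. Set
$$\gamma=\frac{\varepsilon}{20\mu r},\qquad \tau=\gamma\sqrt N,\qquad \nu^2=\varepsilon^2+\sigma^2,\qquad m=\lceil d\nu^2/\gamma^2\rceil .$$

1. Form $Y_0$ by (3.1) from $km$ fresh samples, with each residual clipped to $[-K,K]$, where $K=\nu^2/(2\gamma)$. Let $W=(Y_0)^+_\tau$.
2. Form $Y_1,Y_1',\dots,Y_k,Y_k'$ by (3.1), each from $m$ fresh samples and without clipping.
3. Return the element-wise median $M'$ of $Y_1WY_1',\dots,Y_kWY_k'$.

Like the choice of $\rho$ in BCC, this step uses $\mu r$ and $\sigma$. Upper bounds on them are enough.

**Lemma 2 (Halving).** If $M$ is fixed and $\|M-B\|_\infty\le\varepsilon$, then $\|M'-B\|_\infty\le\varepsilon/2$ with probability at least $1-3d^2e^{-k/10}$.

For $0<h\le2$, let $J=\lceil\log_2(4/h)\rceil$, and let $k$ be the least odd integer with $k\ge10\log(3d^2JT)$. The *halving estimator* starts from $M=0$ and applies Algorithm 2 with $\varepsilon=1,\frac12,\dots,2^{1-J}$. It reads the forced samples in order and ignores any surplus.

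**Proposition 1 (Element-wise guarantee).** The halving estimator is accurate whenever
$$\rho\ \ge\ n_0:=1203\,k\,\mu^2r^2d\,\big(J+22\sigma^2/h^2\big).$$

The proofs are in Appendix A. We have not optimized the numerical constants.

### 3.3. Regret Analysis of Low-Rank Bandit

Let $F=2b^*(t_0+2\rho\log T+1)$. The following results are proved in Appendix B.

**Theorem 1 (Gap-dependent bound).** With any accurate estimator, LRB satisfies
$$R_T\le F+\min\Big\{hT,\ \frac{8s^2g(h)\log T}{\Delta}+\Big(1+\frac{\pi^2}3\Big)h\,g(h)\Big\}.$$

**Theorem 2 (Gap-independent bound).** With any accurate estimator, LRB satisfies
$$R_T\le F+\min\Big\{hT,\ 6s\sqrt{2Tg(h)\log T}\Big\}.$$

To put these in the form given by BCC, let $d_r=d_c=d\ge3$, let $T=d^\beta$ with $\beta\ge1$, and let $\rho=\alpha r^2d\log^3(d)\,h^{-2}$. Their condition $h\ge\underline h(T)$ says that $2\rho\log T\le T$. Their requirement on the estimator is that, with $\varsigma=3\beta$ and some constants $C,C_\varsigma$,
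$$\mathbb P\Big(\|\widehat B-B\|_\infty\ge C_\varsigma\sqrt{\kappa^3\mu r}\,\frac{\sigma}{\sigma_{\min}}\sqrt{\frac{d\log d}{n}}\Big)\le d^{-\varsigma}\quad\text{for } n\ge C\kappa^4\mu^2r^2d\log^3d. \tag{3.2}$$

**Corollary 1 (The bounds of BCC).** Let $s=1$, and suppose that one of the following holds.

(a) As in BCC, the estimator satisfies (3.2), $\rho$ meets the sample-size requirement in (3.2), and $\alpha=160\max\{C,C_\varsigma^2\}\kappa^4\mu^2(\sigma/\sigma_{\min})^2$.

(b) The estimator is the halving estimator, $\underline h(T)\le h\le2$, and $\alpha\ge c\beta^2\mu^2(1+\sigma^2)$ for a sufficiently large absolute constant $c$.

Then, with $C_1=b^*\alpha(2t_0+12)$ and $C_2=100b^*$,
$$R_T\le \frac{C_1r^2d\log^3(d)\log T}{h^{2}}+\min\Big\{hT,\ \frac{8g(h)\log T}\Delta+\Big(1+\frac{\pi^2}3\Big)hg(h),\ 8\sqrt{2Tg(h)\log T}\Big\}+C_2 .$$

**Remark 1 (Rates).** Theorems 1 and 2 are sharper than the corollary, because $t_0$ enters $F$ additively. With $\rho=n_0$ and constant $\mu,r,\sigma$, we have $F=\tilde O(d/h^2)$. For $T\ge d$, the choice $h=(d/T)^{1/3}$ gives $R_T=\tilde O(d^{1/3}T^{2/3})$. If $g(h)\le d^2h^\zeta$ at $h=T^{-1/(\zeta+4)}$, that choice gives $R_T=\tilde O(dT^{2/(\zeta+4)})$. These are the rates in Theorem 3 of BCC.

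**Remark 2 (The two values of $\alpha$).** Compared with Chen et al. (2020) at sampling rate $n/d^2$, the error level in (3.2) lacks a factor $d\|B\|_\infty$. Restoring it replaces $\sigma/\sigma_{\min}$ by $\sigma d\|B\|_\infty/\sigma_{\min}\ge\sigma$. The original argument then needs $\rho$ of order at least
$$\kappa^4\mu^2r^2d\log^3(d)\,(1+\sigma^2/h^2).$$
For fixed $\beta$ and $h\ge1/T$, Proposition 1 needs only $O\big(\mu^2r^2d\log^2(d)\,(1+\sigma^2/h^2)\big)$. Thus the elementary estimator loses nothing in the order of the budget.

No estimator can make the corollary unconditional with the $\alpha$ of part (a). Take $B=\frac12(\mathbf 1+e_i)\mathbf 1^\top$, Gaussian noise with $\sigma=\frac12$, $T=d$ and $h=d^{-1/2}$. Then $r=\kappa=1$, $\mu=4$ is admissible, and $\sigma_{\min}=\Theta(d)$. So $\rho=\Theta(\log^3d)$, and the bound would be $O(\sqrt d)$.

However, on the matrix $\frac12\mathbf 1\mathbf 1^\top$, any policy plays some row $i$ at most once in expectation. For that $i$, the Kullback–Leibler divergence between the two laws of the observations is at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Under $B$, row $i$ is therefore played at most $1+d/2$ times in expectation, and $R_T\ge(d-2)/4$.

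## 4. Conclusion

The regret bounds of LRB follow from two elementary facts. An approximate inverse in spectral norm makes $BWB$ close to $B$ in every entry, and optimism bounds the sum of squared gaps on the arms that survive the filter. Neither fact involves the size of the singular values of $B$.

**Future Directions.** The halving estimator was designed for ease of analysis, and its constants are too large for practice. It would be useful to know whether its batches can be reused, and whether an equally short argument can lower the factor $\mu^2r^2$.

## Appendix A. Proofs for the Element-wise Guarantee

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $Z_t$ be independent, centered $d_r\times d_c$ random matrices with $\|Z_t\|\le L$, and suppose that $\|\sum_t\mathbb EZ_tZ_t^\top\|\le v$ and $\|\sum_t\mathbb EZ_t^\top Z_t\|\le v$. Then for all $x\ge0$,
$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge x\Big)\le(d_r+d_c)\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big). \tag{A.1}$$

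**Proof of Lemma 1.** Let $E=Y-B$. By construction, $\|W\|\le1/\tau$, the matrices $YW$ and $WY$ are orthogonal projections, and $\|YWY-Y\|\le\tau$. Hence $\|BW\|\le\|YW\|+\|E\|\|W\|\le2$, and likewise $\|WB\|\le2$. By Weyl's inequality, at most $r$ singular values of $Y$ exceed $\tau$, so $\|W\|_F^2\le r/\tau^2$.

The matrix
$$H:=BWB-B=(YWY-Y)+E(I-WY)-BWE$$
has $\|H\|\le\tau+\tau+2\tau$. Since $H=UU^\top HVV^\top$, Assumption 1 gives
$$|H_{ij}|\le\|U^\top e_i\|\,\|H\|\,\|V^\top e_j\|\le4\mu r\tau/\sqrt N.\qquad\square$$

**Proof of Lemma 2.** Throughout we use
$$\mathbb E[\xi_t\mid a_t]=(B-M)_{a_t},\qquad \mathbb E[\xi_t^2\mid a_t]\le\nu^2,\qquad \frac{N\nu^2}m\le\frac{\tau^2}d,\qquad \tau\le\gamma d .$$

*Step 1: the inverse.* Let $\bar\xi_t$ be the clipped residual. Since $|\xi_t-\bar\xi_t|=(|\xi_t|-K)_+\le\xi_t^2/(4K)$, every entry of $\mathbb EY_0-B$ is at most $\nu^2/(4K)=\gamma/2$ in absolute value. Thus $\|\mathbb EY_0-B\|\le\tau/2$.

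The matrix $Y_0-\mathbb EY_0$ is a sum of $km$ independent terms $Z_t=\frac N{km}\big(\bar\xi_tX_t-\mathbb E[\bar\xi_tX_t]\big)$. They satisfy
$$\|Z_t\|\le\frac{2NK}{km}=\frac{N\nu^2}{\gamma km}\le\frac\tau k,\qquad \sum_t\mathbb EZ_tZ_t^\top\preceq\frac{N^2}{(km)^2}\sum_t\mathbb E\big[\bar\xi_t^2X_tX_t^\top\big]\preceq\frac{N^2\nu^2}{km\,d_r}I\preceq\frac{\tau^2}kI,$$
and symmetrically $\sum_t\mathbb EZ_t^\top Z_t\preceq(\tau^2/k)I$. By (A.1) with $x=\tau/2$, we have $\|Y_0-B\|\le\tau$ except with probability $2de^{-3k/28}$. From now on, condition on such a $Y_0$. Then $W$ is fixed and Lemma 1 applies.

*Step 2: one product.* Fix $l$ and an entry $(i,j)$. The errors $E=Y_l-B$ and $E'=Y_l'-B$ are independent and centered. For any fixed matrix $A$, independence of the $m$ samples gives
$$\mathbb E\langle A,E\rangle^2\le\frac{N^2}{m^2}\sum_t\mathbb E\big[\xi_t^2A_{a_t}^2\big]\le\frac{N\nu^2}m\|A\|_F^2\le\frac{\tau^2}d\|A\|_F^2, \tag{A.2}$$
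and the same holds for $E'$. Expand
$$Y_lWY_l'-BWB=EWB+BWE'+EWE'. \tag{A.3}$$

For the first term, $\|WBe_j\|^2=\|WBVV^\top e_j\|^2\le4\mu r/d_c$. So (A.2) with $A=e_i(WBe_j)^\top$ gives
$$\mathbb E(EWB)_{ij}^2\le\frac{\tau^2}{d}\cdot\frac{4\mu r}{d_c}\le4\mu r\gamma^2 .$$
The second term obeys the same bound by symmetry. For the third, apply (A.2) to $E$ given $E'$, and then to each coordinate of $WE'e_j$:
$$\mathbb E(EWE')_{ij}^2\le\frac{\tau^2}d\,\mathbb E\|WE'e_j\|^2\le\frac{\tau^4}{d^2}\|W\|_F^2\le r\gamma^2 .$$

The three terms are uncorrelated, because the product of any two is linear in $E$ or in $E'$. Hence entry $(i,j)$ of (A.3) has second moment at most $9\mu r\gamma^2\le(3\mu r\gamma)^2$. By Chebyshev's inequality and the last bound of Lemma 1, with probability at least $3/4$,
$$|(Y_lWY_l'-B)_{ij}|\le6\mu r\gamma+4\mu r\gamma=\varepsilon/2 .$$

*Step 3: the median.* Given $Y_0$, the $k$ products are independent. Their median misses $B_{ij}$ by more than $\varepsilon/2$ only if at least half of them do. By Hoeffding's inequality, this has probability at most $e^{-k/8}$. A union bound over the entries leaves a total failure probability of at most $2de^{-3k/28}+d^2e^{-k/8}\le3d^2e^{-k/10}$. $\square$

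**Proof of Proposition 1.** The initial pilot has error at most $1$. Each step uses fresh samples, so Lemma 2 applies conditionally on the earlier steps. After $J$ steps the error is at most $2^{-J}\le h/4$, except with probability $3Jd^2e^{-k/10}\le1/T$.

The step at level $\varepsilon$ reads $3km\le1203\,k\mu^2r^2d\,(1+\sigma^2/\varepsilon^2)$ samples. The values of $\varepsilon^{-2}$ sum to at most $\frac43\cdot4^{J-1}\le22/h^2$, so $n_0$ samples suffice. $\square$

## Appendix B. Proofs for Cumulative Regret

Write $g=g(h)$.

### B.1. Forced Sampling and Filtering

Call a round *screened* if it is not forced and its estimate satisfies $\|\widehat B-B\|_\infty\le h/4$.

A round $t>t_0$ is forced with probability at most $2\rho/t$, so the expected number of forced rounds is at most $t_0+2\rho\log T$. Every other round is preceded by at least $\lfloor t_0\rfloor\ge\rho$ forced rounds. Given the set of forced times, the forced samples are independent with uniform arms. By Definition 1, each unforced round therefore fails to be screened with probability at most $1/T$. Since no gap exceeds $2b^*$, the rounds that are not screened contribute at most $F$ to $R_T$.

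In a screened round, each estimated difference between two arms is within $h/2$ of the true difference. Thus $\widehat B_a-\widehat B_{a^*}\le h/2$ for every arm $a$. Moreover, every $a\in\mathcal C_t$ has $\Delta_a\le\widehat B_{a^*}-\widehat B_a+h/2\le h$. That is,
$$a^*\in\mathcal C_t\subseteq\mathcal S. \tag{B.1}$$
In particular, the screened rounds contribute at most $hT$.

### B.2. The Sum of Squared Gaps

Call a screened round $t$ *regular* if $\pi_t$ has been played before and every previously played arm $a\in\mathcal S$ satisfies $|\bar x_a-B_a|\le s\sqrt{2\log t/n_a}$. Call the other screened rounds *irregular*.

Each arm is chosen before its noise is drawn, so the successive noises on a fixed arm are sub-Gaussian martingale differences. By the Azuma–Hoeffding inequality, the probability that the arm is played at least $n$ times and the mean of its first $n$ noises exceeds $s\sqrt{2\log t/n}$ in absolute value is at most $2t^{-s^2/\sigma^2}\le2t^{-4}$. Also, by (B.1), at most $g$ screened rounds play an arm for the first time. A union bound over $a\in\mathcal S$ and $n\le t$ gives
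$$\mathbb E\,\#\{\text{irregular rounds}\}\le g+\sum_{t\ge1}2gt^{-3}\le\Big(1+\frac{\pi^2}3\Big)g. \tag{B.2}$$

Suppose arm $a$ is played in a regular round. Since $a^*\in\mathcal C_t$, the index of $a$ is at least the index of $a^*$, which is at least $B_{a^*}$. The index of $a$ is also at most $B_a+2s\sqrt{2\log T/n_a}$. Hence
$$n_a\Delta_a^2\le8s^2\log T .$$
The first play of $a$ is never regular, so at its last regular play $n_a$ is at least its total number of regular plays. Summing over $a\in\mathcal S$, we obtain on every sample path
$$\sum_{t\text{ regular}}\Delta_{\pi_t}^2\le8s^2g\log T. \tag{B.3}$$

### B.3. Proofs for Theorems 1 and 2 and Corollary 1

By Appendix B.1, it remains to bound the contribution of the screened rounds by the second term of each minimum.

**Proof of Theorem 1.** Every arm satisfies $\Delta_a\le\Delta_a^2/\Delta$. By (B.3), the regular rounds contribute at most $8s^2g\log T/\Delta$. By (B.1) and (B.2), the irregular rounds contribute at most $(1+\pi^2/3)hg$. $\square$

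**Proof of Theorem 2.** By (B.3) and the Cauchy–Schwarz inequality, the regular rounds contribute at most $2s\sqrt{2Tg\log T}$. By (B.2) and $T\ge2$, the expected number of irregular rounds is at most
$$\min\{T,5g\}\le\sqrt{5Tg}\le2\sqrt{2Tg\log T},$$
and each costs at most $2$. Finally, $2s+4\le6s$. $\square$

**Proof of Corollary 1.** We first check that the estimator is accurate.

In case (a), for $n\ge\rho$ the error level in (3.2) is at most $h/\sqrt{160}<h/4$, and $d^{-\varsigma}=T^{-3}\le1/T$.

In case (b), we have $d\le T$ and $h^{-2}\le\rho\le T$, so $J$ and $k$ are both $O(\beta\log d)$. Since $h\le2$, it follows that $n_0=O\big(\beta^2\mu^2(1+\sigma^2)r^2d\log^2(d)\,h^{-2}\big)$ with an absolute constant. Thus $\rho\ge n_0$ for large enough $c$, and Proposition 1 applies.

In both cases $\rho\log T\ge1$, so
$$F\le b^*(2t_0+12)\rho\log T+100b^*=C_1r^2d\log^3(d)\,h^{-2}\log T+C_2 .$$
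Theorems 1 and 2 with $s=1$ complete the proof. $\square$
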